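# The Critical Level of Robustness in Phi-Divergence Constrained Stochastic Programs with Many Scenarios

Claude

*Autonomous unpublished manuscript*

This paper determines how small the radius of a ϕ-divergence ambiguity set can be if the optimal value is to bound the true expected cost of the optimal solution. We consider $n$ scenarios, $N$ independent observations, convex costs, and a radius fixed before sampling. The divergence belongs to a smooth class that can pop scenarios and includes the Burg entropy and the Hellinger distance. As $n\to\infty$, we find a critical radius for every true distribution, to within $o(n/N)$. Below it, there is a two-stage linear program with two first-stage variables whose exact solution costs more than the optimal value, with probability tending to one. Above it, this event has vanishing probability for every convex program with $o(n)$ variables, regardless of the range or Lipschitz constant of its costs. For the Burg entropy with $N\ge n\log 2$, the largest critical radius is asymptotic to $(\log 2)^2n/N$. The usual $\chi^2$ radius, asymptotic to $n/(2N)$, is therefore valid for all such programs, and it can be reduced uniformly by about 3.9% and no more. For the Hellinger distance, the usual radius can fail with two variables.

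*Key words:* Ambiguous stochastic programming, phi-divergences, level of robustness, out-of-sample disappointment, unobserved scenarios

## 1. Introduction

An ambiguous stochastic program returns a decision and a worst-case expected cost. A decision maker usually treats this cost as a budget that the true expected cost of the decision should not exceed. When it is exceeded, the solution is said to *disappoint*. The radius of the ambiguity set controls how often this happens, so we would like to know the smallest radius that makes disappointment unlikely.

Love and Bayraksan (2016) study two-stage linear programs with ϕ-divergence ambiguity sets on $n$ scenarios. Following Ben-Tal et al. (2013), they use the radius
$$\rho=\frac{\phi''(1)}{2N}\chi^2_{n-1,1-\alpha},\tag{1}$$
which is of order $n/N$. Their model retains scenarios that have not been observed. They say that a divergence *can pop* if it can give such scenarios positive probability, and their Proposition 4 shows that only a most expensive scenario is ever popped. Our starting point is a consequence of that proposition: the model ignores the costs of all other unobserved scenarios. We show that this effect determines how far (1) can be lowered.

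Earlier work suggests that (1) is much too large when the number $d$ of decision variables is small. For a fixed problem and $N\to\infty$, Lam and Zhou (2017) obtain confidence intervals for the optimal value with $d+1$ degrees of freedom. Duchi et al. (2021) need only one degree of freedom when the optimal solution is unique. Lam (2019) and Gupta (2019) also obtain guarantees from sets too small to be confidence regions. Finite-sample results of this kind, such as those of Duchi and Namkoong (2019), depend on the range of the costs and on the complexity of the class of cost functions.

Guarantees that hold for all cost functions come from making the ambiguity set contain the true distribution. For the Burg entropy, a radius of order $n/N$ achieves this (Mardia et al. 2020, Agrawal 2022), although the $\chi^2$ approximation is inaccurate for sparse data (Koehler and Larntz 1980). Van Parys et al. (2021) prove that Burg sets are optimal when the radius is fixed and $N\to\infty$. Li (2026) relates the growth of ϕ to the sample complexity of estimating a worst-case expectation at a fixed radius. We know of no earlier lower bound on the radius that grows with $n$ for fixed $d$, and of no earlier sharp constant for $d=o(n)$.

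We address three questions.

(i) Can the $n-1$ degrees of freedom in (1) be replaced by a function of $d$, uniformly over problems?

- They cannot. For the divergences defined in Section 2 and large $n$, we give a critical radius $\rho^\circ$ that depends on the probabilities of missing each scenario. Any radius at least $\epsilon n/N$ below it fails on a two-stage linear program with $d=2$ (Theorem 1).
- For the least favorable distributions, $O(n^2\log n)$ second-stage variables and constraints suffice (Theorem 2).

(ii) Can some other program require a larger radius?

- Not if it is convex and $d$ is at most a small multiple of $n$. For the same divergences and large $n$, the radius $\rho^\circ+\epsilon n/N$ suffices for all such programs (Theorem 3).

(iii) What does this imply for (1) when $n$ is large and $2\le d=o(n)$?

- For the Burg entropy, the optimal constant is $(\log2)^2\approx0.4805$, compared with $1/2$ in (1), provided $N\ge n\log 2$. Coverage arguments cannot reach even $1/2$, because they need a constant above $0.54$.
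- For the Hellinger distance, the optimal constant exceeds $0.40$, compared with $1/4$ in (1), once $N/n$ exceeds a constant.

The proofs borrow several ideas. Penalizing unobserved outcomes is the basis of the overfitting examples of Shalev-Shwartz et al. (2009) and Feldman (2016). Burla and Livni (2026) use linear terms to make the minimizer identify the sample. Those examples have Lipschitz costs and dimension at least of order $N$, whereas ours have steep costs and dimension two. Theorem 2 uses the tent-map representation of the parabola (Yarotsky 2017), relaxed by folding inequalities as in Ben-Tal and Nemirovski (2001). Theorem 3 uses the volume argument of Blum and Kalai (1999). Like Carmon et al. (2024), it uses optimality to control a nonnegative convexity gap in place of uniform convergence.

Sections 2 and 3 describe the divergences and the model. Section 4 gives the constructions, and Section 5 proves the matching guarantee. Section 6 applies the results to common divergences, and Section 7 lists what remains open.

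## 2. ϕ-Divergences that can Pop

For probability vectors $p,q\in\mathbb R^n$, let $I_\phi(p,q)=\sum_\omega q_\omega\phi(p_\omega/q_\omega)$. Here ϕ is closed and convex on $[0,\infty)$. A term with $q_\omega=0$ equals $\bar s p_\omega$, where $\bar s=\lim_{t\to\infty}\phi(t)/t$. The divergence can pop exactly when $\bar s<\infty$.

We call ϕ *admissible* if it is twice continuously differentiable on $(0,\infty)$ with $\phi''>0$, and
$$\phi(1)=\phi'(1)=0,\qquad \bar s<\infty,\qquad \lim_{t\searrow0}\phi'(t)=-\infty,\qquad \lim_{t\searrow0}t\phi(t)=0.$$
The Burg entropy and the Hellinger distance are admissible. The $\chi^2$-distance and the variation distance are not. **Except in Example 4, ϕ is admissible throughout.**

The conjugate $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$ is twice continuously differentiable on $(-\infty,\bar s)$, with $\phi^{*\prime}=(\phi')^{-1}>0$. It satisfies $\phi^*(s)\ge s$, with equality only at $0$.

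For $0\le\pi<1$, define
$$\psi(\pi)=\phi(1-\pi)+\bar s\pi=\max_{s<\bar s}\{s-\phi^*(s)+\pi(\bar s-s)\}.\tag{2}$$
The maximum is attained at $s=\phi'(1-\pi)$. The function $\psi$ is increasing, and it measures the divergence incurred by moving mass $\pi$ from a sure scenario to an unobserved one. Admissibility implies that $\nu\psi(e^{-\nu})\to0$ both as $\nu\searrow0$ and as $\nu\to\infty$. Hence
$$\kappa=\max_{\nu>0}\ \nu\,\psi(e^{-\nu})\tag{3}$$
is finite and is attained at some $\nu^*$.

**Table 1** Two admissible divergences. The last two columns are coefficients of $n/N$.

| Divergence | $\phi(t)$ | $\psi(\pi)$ | $\kappa$ | Radius (1) as $n\to\infty$ |
|---|---|---|---|---|
| Burg entropy | $-\log t+t-1$ | $-\log(1-\pi)$ | $(\log2)^2$ | $1/2$ |
| Hellinger distance | $(\sqrt t-1)^2$ | $2-2\sqrt{1-\pi}$ | $>0.40$ | $1/4$ |

Section 5 uses the functions
$$H(s)=\phi^*(s/2)-s/2,\qquad e_T(s)=[\phi^*(-T)-\phi^*(s)]^+\qquad(s\le\bar s,\ T>0),$$
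where $[a]^+=\max\{a,0\}$. The function $H$ is finite, convex, and nonnegative, with $H(0)=0$. The next lemma is proved in Appendix A.

**Lemma 1.** *(a) For each $\eta\in(0,1]$ there is $C_\eta$ such that $\phi^*(s)^2\le C_\eta H(s)$ for all $s\le(1-\eta/2)\bar s$. In particular, $\phi^*(s/2)^2\le C_1H(s)$ for all $s\le\bar s$.*

*(b) There are constants $\gamma_T$, tending to $0$ as $T\to\infty$, such that $e_T+e_T^2\le\gamma_TH$.*

## 3. The Ambiguous Program and Its Critical Radius

### 3.1. Formulation

An *instance of dimension $d$* consists of a nonempty compact convex set $X\subset\mathbb R^d$ and continuous convex costs $f_1,\dots,f_n$ on $X$. In a two-stage linear program, $f_\omega$ is the first-stage cost plus the recourse cost in scenario $\omega$. Slack variables are not counted in $d$.

The true distribution is $r$, with all $r_\omega>0$. Scenario $\omega$ occurs $N_\omega$ times in $N$ independent observations, and $q_\omega=N_\omega/N$. We refer to $q$ as the *sample*. For a radius $\rho>0$, let
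$$R_q(h)=\max\Big\{p\cdot h:\ I_\phi(p,q)\le\rho,\ \sum_\omega p_\omega=1,\ p\ge0\Big\},\qquad z(q)=\min_{x\in X}R_q(f(x)).$$
The sample *disappoints* if $r\cdot f(x^*)>z(q)$ for some optimal solution $x^*$. Neither the instance nor the radius may depend on the sample.

Scalar functions and inequalities are applied to vectors coordinatewise. In $q\cdot\phi^*(s)$, terms with $q_\omega=0$ are omitted.

### 3.2. Basic Properties

The first two properties come from Ben-Tal et al. (2013) and Love and Bayraksan (2016, Section 3 and Proposition 4).

**Property 1 (Duality).** We have
$$R_q(h)=\min\Big\{\mu+\lambda\rho+\lambda\, q\cdot\phi^*\Big(\frac{h-\mu}{\lambda}\Big):\ \lambda\ge0,\ h-\mu\le\bar s\lambda\Big\},$$
and the minimum is attained. At $\lambda=0$ the objective is $\mu\ge\max_\omega h_\omega$. Thus every optimal $\lambda$ is positive when $R_q(h)<\max_\omega h_\omega$.

**Property 2 (Worst-case probabilities).** Let $(\lambda,\mu)$ be optimal with $\lambda>0$, and let $s=(h-\mu)/\lambda$. Every worst-case $p$ maximizes $p\cdot s-I_\phi(p,q)$ over $p\ge0$. For admissible ϕ, this gives $p_\omega=q_\omega\phi^{*\prime}(s_\omega)>0$ for each observed $\omega$. It gives $p_\omega=0$ for each unobserved $\omega$ whose cost is not maximal.

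**Property 3 (Unobserved costs).** If $h$ and $h'$ agree on the observed scenarios and have the same largest entry, then $R_q(h)=R_q(h')$.

*Proof of Property 3.* Obtain $h^+$ from $h$ by raising every unobserved entry to $\max_\omega h_\omega$. The same vector results from $h'$, and $h\le h^+$, so it suffices to prove $R_q(h)\ge R_q(h^+)$.

Take a feasible $p$, and move its total mass $m$ on unobserved scenarios to one scenario where $h$ is largest. Removing this mass lowers the divergence by $\bar sm$. Adding it back raises the divergence by at most $\bar sm$, because $\phi'\le\bar s$. The resulting $p'$ is feasible, and $p'\cdot h=p\cdot h^+$. □

### 3.3. The Critical Level of Robustness

Scenario $\omega$ is unobserved with probability $\pi_\omega=(1-r_\omega)^N\le e^{-Nr_\omega}$. Define
$$\rho^\circ=\sum_{\omega=1}^n r_\omega\,\psi(\pi_\omega),\qquad u=\frac nN.\tag{4}$$
By (3), $\rho^\circ\le\kappa u$. The next two sections show that $\rho^\circ$ is the critical radius, up to an arbitrarily small multiple of $u$.

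## 4. Programs that Disappoint Below the Critical Radius

### 4.1. A Baseline Cost Vector

Number the scenarios so that scenario 1 is a least likely one. We first find a cost vector that disappoints once its unobserved entries are raised to its maximum.

**Proposition 1.** *Let $\epsilon\in(0,1)$. There are $\tau\in(0,\bar s)$ and $C$, depending only on ϕ and $\epsilon$, such that the following holds whenever $0<\rho\le\rho^\circ-\epsilon u$. There is a vector $\beta$ with $\beta_1=\tau$ and $-C\le\beta_\omega\le0$ for $\omega\ge2$ such that, with probability at least $1-C/n$,*
$$r\cdot\beta^q\ge R_q(\beta)+\epsilon u/2.\tag{5}$$
*Here $\beta^q$ equals $\beta$ on observed scenarios and $\tau$ on unobserved ones. Among scenarios $\omega\ge 2$, equal values of $r_\omega$ give equal values of $\beta_\omega$.*

*Proof of Proposition 1.* Choose $\nu_0>0$ so that $\nu\psi(e^{-\nu})\le\epsilon/8$ for $\nu<\nu_0$, and let $\tau=\bar s-\min\{\epsilon/8,\bar s/2\}$. For $\omega\ge2$, set
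$$\beta_\omega=\begin{cases}\phi'(1-\pi_\omega)& Nr_\omega\ge\nu_0,\\ 0&\text{otherwise.}\end{cases}$$
In the first case $\pi_\omega\le e^{-\nu_0}$. Thus $|\phi^*(\beta_\omega)|\le|\beta_\omega|\le C\pi_\omega$ for all $\omega\ge2$. Because $\rho^\circ>\epsilon u$, some scenario has $Nr_\omega\psi(e^{-Nr_\omega})>\epsilon$. It follows that $Nr_1\le C$.

Let $Y=r\cdot\beta^q-q\cdot\phi^*(\beta)$. Then
$$\mathbb EY=\sum_\omega r_\omega\big[\beta_\omega-\phi^*(\beta_\omega)+\pi_\omega(\tau-\beta_\omega)\big].$$
Each term with $\omega\ge2$ is at least $r_\omega\psi(\pi_\omega)-\epsilon/(8N)$. If $Nr_\omega\ge\nu_0$, this follows from (2) and $Nr_\omega\pi_\omega\le1$. Otherwise, it follows from the choice of $\nu_0$. The first term is at least $r_1\psi(\pi_1)-C/N$. Therefore
$$\mathbb EY\ge\rho^\circ-\epsilon u/8-C/N.$$

The events $\{N_\omega=0\}$ are pairwise negatively correlated, so
$$\operatorname{Var}(r\cdot\beta^q)\le C\sum_\omega r_\omega^2\pi_\omega\le \frac{Cn}{N^2},\qquad \operatorname{Var}(q\cdot\phi^*(\beta))\le\frac{r\cdot\phi^*(\beta)^2}{N}\le\frac{Cn}{N^2}.$$
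By Chebyshev's inequality, $Y\ge\rho^\circ-\epsilon u/2$ with probability at least $1-C/n$. Taking $(\lambda,\mu)=(1,0)$ in Property 1 gives $R_q(\beta)\le\rho+q\cdot\phi^*(\beta)$, and (5) follows. □

Call a sample *good* if it satisfies (5). For a good sample, $R_q(\beta)<\tau$, so Property 2 applies. It determines the worst-case probabilities of scenarios $2,\dots,n$, and hence that of scenario 1. Thus $\beta$ has a unique worst-case distribution $p(q)$. The restriction of $p(q)$ to $\{2,\dots,n\}$ is nonzero and is positive exactly on the observed scenarios there.

The ambiguity set is compact. By uniqueness, any worst-case distributions for cost vectors tending to $\beta$ must tend to $p(q)$.

### 4.2. A Program with Two First-Stage Variables

The vector $\beta^q$ depends on the sample. We now build one program whose optimal solution selects it.

**Theorem 1.** *Let ϕ be admissible and $\epsilon,\alpha\in(0,1)$. There is $n_0$ such that the following holds for all $n\ge n_0$, all $N$ and $r$, and all $0<\rho\le\rho^\circ-\epsilon u$. There is a two-stage linear program with two first-stage variables for which, with probability at least $1-\alpha$, the optimal solution $x^*$ is unique and*
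$$r\cdot f(x^*)\ge z(q)+\epsilon u/4.$$
*Its costs are bounded by a constant that depends only on ϕ and $\epsilon$.*

*Proof of Theorem 1.* For each good $q$, let $\bar p(q)$ be $p(q)$ conditioned on $\{2,\dots,n\}$. There are finitely many such vectors. By avoiding finitely many hyperplanes, choose $w=(w_2,\dots,w_n)\in[0,1]^{n-1}$ so that distinct vectors $\bar p(q)$ give distinct numbers $\xi(q)=w\cdot\bar p(q)$. Then $\xi=\xi(q)$ determines the set $S(\xi)$ of observed scenarios in $\{2,\dots,n\}$.

Let $\Xi$ be the set of these numbers, and put
$$v_\xi=(\xi,\xi^2),\qquad X=\operatorname{conv}\{v_\xi:\xi\in\Xi\}.$$
For $0<\zeta\le\min\{\tau/2,\epsilon u/16\}$, define the affine functions
$$g_1(x)=\tau,\qquad g_\omega(x)=\beta_\omega+\zeta(x_2-2w_\omega x_1)\quad(\omega\ge2).$$
On $X$, we have $|g-\beta|\le2\zeta$ and $g\le\tau$. Set $F_{\omega\xi}=g_\omega(v_\xi)$ if $\omega\in S(\xi)$, and $F_{\omega\xi}=\tau$ otherwise. The first-stage cost is zero, and the second-stage problems are
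$$f_\omega(x)=\min\Big\{\sum_\xi F_{\omega\xi}y_\xi:\ \sum_\xi y_\xi v_\xi=x,\ \sum_\xi y_\xi=1,\ y\ge0\Big\}.$$
Because $g$ is affine, $g\le f\le\tau$ on $X$. Each $v_\xi$ is a vertex of $X$, so $f_\omega(v_\xi)=F_{\omega\xi}$.

Fix a good $q$ and write $v=v_{\xi(q)}$. Property 3 gives $R_q(f(v))=R_q(g(v))$. Let $p$ be a worst-case distribution for $g(v)$. Then
$$p\cdot g(x)=p\cdot\beta+\zeta\sum_{\omega\ge2}p_\omega(x_2-2w_\omega x_1).$$
At $p=p(q)$, the last sum is a positive multiple of $x_2-2\xi(q)x_1$, whose unique minimizer over $X$ is $v$. Since $X$ is a polytope, $v$ remains the unique minimizer for all $p$ near $p(q)$. We may therefore fix $\zeta$ so small that this holds for each of the finitely many good samples. For $x\ne v$,
$$R_q(f(x))\ge p\cdot g(x)>p\cdot g(v)=R_q(f(v)).$$
So $v$ is the unique optimal solution, and $z(q)\le R_q(\beta)+2\zeta$. On the other hand, $r\cdot f(v)\ge r\cdot\beta^q-2\zeta$. The result follows from (5). □

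The linear terms in $g$ make the solution record the sample. The recourse problem then charges the maximum cost in every scenario missing from that record, and by Property 3 this charge does not affect the objective.

### 4.3. A Compact Second Stage

The program above can have exponentially many columns. This is avoidable for the distributions that asymptotically maximize $\rho^\circ$. For $\nu>0$ and $N\ge\nu n$, let
$$r_1=\dots=r_{n-1}=\nu/N,\qquad r_n=1-(n-1)\nu/N.\tag{6}$$

**Theorem 2.** *Let ϕ be admissible, $\nu>0$, and $\epsilon,\alpha\in(0,1)$. Suppose that $n$ is sufficiently large, $r$ is given by (6), and $0<\rho\le\rho^\circ-\epsilon u$. There is a two-stage linear program over a rectangle in $\mathbb R^2$, with $O(n^2\log n)$ second-stage variables and constraints per scenario, whose optimal solution is unique and disappoints with probability at least $1-\alpha$.*

The proof is in Appendix B. It stores the counts $N_\omega$ in the digits of $x_1$ and reads those digits with a linear program.

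## 5. A Guarantee Above the Critical Radius

We now show that exploiting unobserved scenarios is essentially all that a convex program of low dimension can do. We use two standard tail bounds, derived in Appendix A.

**Lemma 2.** *For $A,\eta>0$ there is $c'>0$, depending only on $A$ and $\eta$, such that the following holds for every deterministic $v\in\mathbb R^n$.*

*(a) If $|v|\le A$ and $r\cdot v^2\le Au$, then $\mathbb P(|(q-r)\cdot v|>\eta u)\le2e^{-c'n}$.*

*(b) If $0\le v\le A$ and $W=\sum_\omega r_\omega v_\omega\mathbf 1\{N_\omega=0\}$, then $\mathbb P(W>\mathbb EW+\eta u)\le e^{-c'n}$.*

**Theorem 3.** *Let ϕ be admissible and $\epsilon,\alpha\in(0,1)$. There are $c>0$ and $n_0$, depending only on ϕ, $\epsilon$, and $\alpha$, such that the following holds for all $n\ge n_0$, all $N$ and $r$, and all $\rho\ge\rho^\circ+\epsilon u$. For every instance of dimension $d\le cn$, the probability of disappointment is at most $\alpha$.*

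The proof finds one deterministic vector that approximates the normalized costs of many disappointing solutions on their observed scenarios. On unobserved scenarios, the dual constraint bounds those costs by $\bar s$. Formula (2) then produces $\rho^\circ$.

*Proof of Theorem 3.* We use parameters $U\ge T\ge1$, $M\ge8$, and $\eta\in(0,1)$, to be fixed in Step 5. Constants $C$ depend only on ϕ and $\alpha$. Constants $C'$ and $c'$ may also depend on the four parameters. All may change from line to line. Write $[s]_T=\max\{s,-T\}$, and let
$$G_q(s)=r\cdot s-q\cdot\phi^*(s).$$
The function $G_q$ is concave, with $G_q(0)=0$.

Let $V(q)=\sum_\omega r_\omega\mathbf 1\{0<q_\omega<r_\omega/M\}$. A scenario contributes to $V$ only if $Nr_\omega>M$ and $N_\omega<Nr_\omega/2$. The latter event has probability at most $e^{-Nr_\omega/8}$ by the Chernoff bound, so $\mathbb EV\le Me^{-M/8}u$. Also, $\mathbb E\sum_\omega(q_\omega-r_\omega)^2/r_\omega\le u$. Call $q$ *typical* if
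$$\sum_\omega\frac{(q_\omega-r_\omega)^2}{r_\omega}\le\frac{4u}\alpha\qquad\text{and}\qquad V(q)\le\frac4\alpha Me^{-M/8}u.$$
By Markov's inequality, $q$ is typical with probability at least $1-\alpha/2$. For typical $q$ and every vector $v$, the Cauchy–Schwarz inequality gives
$$|(q-r)\cdot v|\le C\sqrt{u\;r\cdot v^2}.\tag{7}$$

Suppose that the probability of disappointment exceeds $\alpha$. Then the finite set $D$ of typical disappointing samples has probability at least $\alpha/2$.

**Step 1: Bounds on disappointing solutions.** For $q\in D$, choose a disappointing solution $x_q$ and an optimal dual pair $(\lambda_q,\mu_q)$. Since $z(q)<\max_\omega f_\omega(x_q)$, we have $\lambda_q>0$. The vector $s_q=(f(x_q)-\mu_q)/\lambda_q$ satisfies $s_q\le\bar s$ and
$$\rho+q\cdot\phi^*(s_q)=\frac{z(q)-\mu_q}{\lambda_q}<r\cdot s_q.\tag{8}$$
Thus $G_q(s_q)>\rho$. Concavity, (7), and Lemma 1(a) give
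$$\frac\rho2\le G_q(s_q/2)=-r\cdot H(s_q)-(q-r)\cdot\phi^*(s_q/2)\le-r\cdot H(s_q)+C\sqrt{u\;r\cdot H(s_q)}.$$
Consequently,
$$r\cdot H(s_q)\le Cu,\qquad\rho\le Cu,\qquad q\cdot\phi^*(s_q)\ge2q\cdot\phi^*(s_q/2)\ge r\cdot s_q-Cu.\tag{9}$$

**Step 2: A common dual solution.** Let $z_*$ be a median of $z(q)$ conditional on $D$. The sets
$$D^-=\{q\in D:z(q)\le z_*\},\qquad D^+=\{q\in D:z(q)\ge z_*\}$$
each have probability at least $\alpha/4$. For $q\in D^-$, define
$$b_q=\frac{z_*-\mu_q}{\lambda_q},\qquad\theta_q=\Big(\frac{x_q}{\lambda_q},\frac1{\lambda_q},b_q\Big)\in\mathbb R^{d+2}.$$
By (8) and (9),
$$b_q\ge\rho+q\cdot\phi^*(s_q)\ge r\cdot s_q-Cu.\tag{10}$$

Let $K$ be the convex hull of $0$ and these points. Each set $K_q=(1-\eta)\theta_q+(\eta/2)K$ lies in $K$. It occupies a fraction at least $(\eta/2)^{d+2}$ of the volume of $K$, measured in the linear span of $K$. Averaging over $K$, we find a deterministic point $\theta=(y,a,b)$ such that $E=\{q\in D^-:\theta\in K_q\}$ satisfies
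$$\mathbb P(E)\ge\frac\alpha4\Big(\frac\eta2\Big)^{d+2}.\tag{11}$$

For $q\in E$, write $\theta=(1-\eta)\theta_q+(\eta/2)\sum_{j\in D^-}w_j\theta_j$. The weights depend on $q$, are nonnegative, and sum to at most one. This representation shows that $a>0$ and $x=y/a\in X$. Define
$$s=a(f(x)-z_*)+b,\qquad\sigma_q=\sum_jw_js_j,\qquad\tilde s_q=(1-\eta)s_q+\frac\eta2\sigma_q.$$
The vector $s$ is deterministic. Convexity of $f$ and $H$ gives
$$s\le\tilde s_q\le(1-\eta/2)\bar s,\qquad r\cdot H(\sigma_q)\le Cu,\qquad r\cdot H(\tilde s_q)\le Cu.\tag{12}$$
By (7), Lemma 1(a), and (10),
$$q\cdot\phi^*(\sigma_q/2)\le\tfrac12r\cdot\sigma_q+Cu\le\tfrac12\sum_jw_jb_j+Cu.$$
Combine these inequalities with $G_q(s_q)>\rho$, with (10), and with $\rho\le Cu$. Convexity of $\phi^*$ then yields
$$G_q(\tilde s_q)\ge\rho-C\eta u,\qquad\rho+q\cdot\phi^*(\tilde s_q)\le b+C\eta u\qquad(q\in E).\tag{13}$$

Since $s\le\bar s$, the pair $(\lambda,\mu)=(1/a,\,z_*-b/a)$ is dual feasible at $x$ for every sample. Its objective value is at least $z(q)$, so
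$$\rho+q\cdot\phi^*(s)\ge b\qquad(q\in D^+).\tag{14}$$

**Step 3: The gap between $s$ and $\tilde s_q$ is small on the sample.** By Lemma 1(b), (7), and (12),
$$q\cdot e_T(\tilde s_q)\le\delta_Tu\qquad(q\in E),\tag{15}$$
where $\delta_T=C(\gamma_T+\sqrt{\gamma_T})\to0$ as $T\to\infty$. The same holds with $U$ in place of $T$. These constants do not depend on $M$ or $\eta$.

Put $v=\phi^*([s]_U)$ and $v_q=\phi^*([\tilde s_q]_U)$. Then $-C'\le v\le v_q\le C'$. Since $H([\tilde s_q]_U)\le H(\tilde s_q)$, Lemma 1(a) gives $r\cdot v_q^2\le C'u$. From (13)–(15),
$$q\cdot v_q\le b-\rho+(C\eta+\delta_U)u\quad(q\in E),\qquad q'\cdot v\ge b-\rho\quad(q'\in D^+).\tag{16}$$

We next bound $r\cdot v^2$. Fix any $q\in E$ and $q'\in D^+$. Both are typical, so (7) gives $|(q'-q)\cdot v_q|\le C'u$. Hence $q'\cdot(v_q-v)\le C'u$ by (16). Let $m=r\cdot(v_q-v)$. Since $0\le v_q-v\le C'$, another use of (7) gives $m\le C'u+C'\sqrt{um}$. Thus $m\le C'u$, and
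$$r\cdot v^2\le2r\cdot v_q^2+C'm\le C'u.$$

Lemma 2(a) now applies to the deterministic vector $v$. Outside an event of probability $2e^{-c'n}$,
$$|(q-r)\cdot v|\le\eta u.\tag{17}$$
For large $n$, some member of $D^+$ satisfies (17), and therefore $r\cdot v\ge b-\rho-\eta u$. By (16), every $q\in E$ satisfying (17) has $q\cdot(v_q-v)\le(C\eta+\delta_U)u$. Because $U\ge T$,
$$\phi^{*\prime}(-T)\big([\tilde s_q]_T-[s]_T\big)\le\phi^*([\tilde s_q]_T)-\phi^*([s]_T)\le v_q-v.$$
For these samples we conclude that
$$q\cdot\big([\tilde s_q]_T-[s]_T\big)\le\frac{C\eta+\delta_U}{\phi^{*\prime}(-T)}\,u.\tag{18}$$

**Step 4: The unobserved scenarios.** Let $\hat s=[s]_T$ and
$$W=\sum_\omega r_\omega(\bar s-\hat s_\omega)\mathbf 1\{N_\omega=0\}.$$
We have $|\phi^*(\hat s)|\le|v|$. By Lemma 2, outside an event of probability $3e^{-c'n}$,
$$|(q-r)\cdot\phi^*(\hat s)|\le\eta u,\qquad W\le\mathbb EW+\eta u.\tag{19}$$

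Suppose that $q\in E$ satisfies (17) and (19). By (12), (13), and (15),
$$\rho-C\eta u\le G_q(\tilde s_q)\le r\cdot[\tilde s_q]_T-q\cdot\phi^*(\hat s)+\delta_Tu.$$
Split the scenarios according to whether $q_\omega=0$, $0<q_\omega<r_\omega/M$, or $q_\omega\ge r_\omega/M$. This gives
$$r\cdot\big([\tilde s_q]_T-\hat s\big)\le W+(T+\bar s)V(q)+M\,q\cdot\big([\tilde s_q]_T-\hat s\big).$$
Finally, (2) implies
$$r\cdot\hat s-r\cdot\phi^*(\hat s)+\mathbb EW=\sum_\omega r_\omega\big[\hat s_\omega-\phi^*(\hat s_\omega)+\pi_\omega(\bar s-\hat s_\omega)\big]\le\rho^\circ.$$
Combining the last three displays with (18) and (19), we obtain
$$\frac{\rho-\rho^\circ}u\le\delta_T+\frac4\alpha(T+\bar s)Me^{-M/8}+\Big[C\eta+\frac{M(C\eta+\delta_U)}{\phi^{*\prime}(-T)}\Big].\tag{20}$$

**Step 5: Choice of parameters.** Choose first $T$, then $M$, and then $U$ and $\eta$, so that each of the three terms on the right of (20) is at most $\epsilon/4$. These choices depend only on ϕ, $\epsilon$, and $\alpha$. Then (20) contradicts $\rho\ge\rho^\circ+\epsilon u$. Every member of $E$ must therefore violate (17) or (19). By (11),
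$$\frac\alpha4\Big(\frac\eta2\Big)^{d+2}\le5e^{-c'n}.$$
With $c=c'/(2\log(2/\eta))$, this is false for $d\le cn$ and all large $n$. □

## 6. Consequences for the Level of Robustness

### 6.1. The Optimal Constant

**Corollary 1.** *Let ϕ be admissible. Let $n\to\infty$ and $\rho=(\gamma+o(1))n/N$ for a constant $\gamma>0$.*

*(a) If $\gamma>\kappa$ and $d=o(n)$, the probability of disappointment tends to zero, uniformly over $N$, $r$, and instances of dimension $d$.*

*(b) If $\gamma<\kappa$ and $N\ge\nu^*n$, it tends to one for some true distributions and two-stage linear programs with two first-stage variables and $O(n^2\log n)$ second-stage variables and constraints per scenario.*

*Proof of Corollary 1.* Part (a) follows from Theorem 3 and $\rho^\circ\le\kappa u$. For (b), use (6) with $\nu=\nu^*$. Then
$$\rho^\circ\ge(n-1)\frac{\nu^*}N\,\psi\big((1-\nu^*/N)^N\big)=(\kappa-o(1))u,$$
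and Theorem 2 applies. □

### 6.2. Illustration on Common ϕ-Divergences

For fixed $\alpha$, we have $\chi^2_{n-1,1-\alpha}/n\to1$. The radius (1) therefore corresponds to $\gamma=\phi''(1)/2$.

**Example 1 (Burg Entropy).** Here $\kappa=\max_{0<\pi<1}\log\pi\,\log(1-\pi)$, a maximization familiar from the design of Bloom filters. The objective is symmetric about $1/2$. Its derivative has the sign of $(1-\pi)\log(1-\pi)-\pi\log\pi$. This function is strictly concave on $[0,1/2]$ and vanishes at both ends, so it is positive between them. Hence $\nu^*=\log2$ and
$$\kappa=(\log2)^2<\tfrac12=\phi''(1)/2.$$
In the sense of Corollary 1, the radius (1) remains valid when multiplied by any constant above $2(\log2)^2\approx0.9609$, and it fails for any smaller positive constant. □

**Example 2 (Hellinger Distance).** Here $\phi''(1)/2=1/4$. Taking $\nu=\log2$ in (3) gives $\kappa\ge(2-\sqrt2)\log2>0.40$. For $N\ge\nu^*n$, the radius (1) therefore disappoints with probability tending to one on a program with two first-stage variables. □

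**Example 3 (Burg Entropy in High Dimension).** Let $r$ be uniform and $N=n$. Then $I_\phi(r,q)=n^{-1}\sum_\omega N_\omega\log N_\omega$. The fraction of scenarios observed exactly $k$ times converges in probability to $e^{-1}/k!$. Keeping only $k=2,3,4$ gives
$$I_\phi(r,q)\ge e^{-1}\Big(\log2+\frac{\log3}2+\frac{\log4}6\Big)-o_{\mathbb P}(1),$$
and the constant exceeds $0.54$. With probability tending to one, the ambiguity set of radius (1) misses $r$. The guarantee in Example 1 thus holds without coverage.

Now take $X=\{x\in[-1,1]^n:r\cdot x=0\}$, which has dimension $n-1$, and $f_\omega(x)=x_\omega$. Every decision has true cost zero. When the ambiguity set misses $r$, separation gives $h$ with $R_q(h)<r\cdot h$. A positive multiple of $h-r\cdot h$ lies in $X$, so $z(q)<0$ and the sample disappoints. The restriction on dimension in Theorem 3 is therefore necessary up to the value of $c$. □

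**Example 4 (Divergences that Cannot Pop).** For completeness, we recall why no radius works uniformly when $\bar s=\infty$. Let $f_1\equiv1$ and let all other costs be zero. If scenario 1 is unobserved, then $z(q)=0<r_1$ for every finite $\rho$. This event has probability tending to one as $r_1\searrow0$. □

### 6.3. Modeling Considerations

For large $n$ and $2\le d=o(n)$, the required radius is governed by scenarios that are expected to appear only a few times. If $\min_\omega Nr_\omega\to\infty$, then $\rho^\circ=o(n/N)$, and any fixed positive fraction of (1) suffices. If a positive fraction of the scenarios have $Nr_\omega$ near one, a radius of order $n/N$ is necessary. In that case, a smaller radius must be justified by a property of the model beyond convexity and dimension, such as a moderate Lipschitz constant.

## 7. Summary and Future Work

For admissible divergences and $2\le d=o(n)$, the smallest radius that protects every convex program is $\sum_\omega r_\omega\psi((1-r_\omega)^N)+o(n/N)$. Two-stage linear programs with two first-stage variables attain this bound. Maximizing over $r$ shows that the usual Burg radius is within about 4% of optimal and that the usual Hellinger radius is too small.

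The results are asymptotic in $n$, and we have not estimated $c$ or $n_0$. The constructions use steep recourse functions and exact optimization, so they do not rule out smaller radii for well-conditioned models or regularized solutions. We also leave open the case $d=1$, the critical constant when $d$ is proportional to $n$, the $\chi^2$ and variation distances, and radii chosen from the data.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $\delta>0$. Admissibility gives $\phi(t)\le\delta/t$ for small $t$. Taking $t=\sqrt{\delta/|s|}$ in the definition of $\phi^*$ shows that $-2\sqrt{\delta|s|}\le\phi^*(s)\le0$ for all sufficiently negative $s$. Thus $\phi^*(s)^2=o(|s|)$ and $H(s)\sim|s|/2$ as $s\to-\infty$.

As $s\to0$, we have $\phi^*(s)\sim s$ and $H(s)\sim s^2/(8\phi''(1))$. Elsewhere on $(-\infty,(1-\eta/2)\bar s]$, the ratio $\phi^*(s)^2/H(s)$ is continuous. It is therefore bounded. The second assertion of (a) uses $H(s/2)\le H(s)$.

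For (b), note that $e_T(s)\le|\phi^*(s)|\mathbf 1\{s<-T\}$, and that $(|\phi^*|+(\phi^*)^2)/H\to0$ at $-\infty$. □

*Proof of Lemma 2.* The quantity $q\cdot v$ is an average of $N$ independent variables bounded by $A$, each with variance at most $Au$. Bernstein's inequality bounds the probability in (a) by
$$2\exp\Big(-\frac{N\eta^2u^2}{2Au+4A\eta u/3}\Big).$$
Since $Nu=n$, this proves (a).

Part (b) is a weighted missing-mass bound; compare McAllester and Ortiz (2003). For any set $S$ of scenarios, the probability that all are unobserved is $(1-\sum_{\omega\in S}r_\omega)^N\le\prod_{\omega\in S}\pi_\omega$. Let $\nu_\omega=Nr_\omega$ and $0<t\le1/(2A)$. Expanding a product gives
$$\mathbb Ee^{tNW}\le\prod_\omega\big(1+\pi_\omega(e^{t\nu_\omega v_\omega}-1)\big)\le\exp\Big(tN\,\mathbb EW+\frac{t^2A^2}2\sum_\omega\nu_\omega^2e^{-\nu_\omega/2}\Big).$$
Here we used $e^a-1\le a+a^2e^a/2$ for $a\ge0$, and $\pi_\omega\le e^{-\nu_\omega}$. The last sum is at most $4n$. The probability in (b) is therefore at most $\exp(-t\eta n+2t^2A^2n)$, and a sufficiently small $t$ proves the claim. □

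## Appendix B: Proof of Theorem 2

Take $\beta$ and $\tau$ from Proposition 1. Let $J=\{2,\dots,n-1\}$. The entries of $\beta$ on $J$ are equal, and $\Delta=\tau-\beta_2$ is positive and bounded by a constant. Let $K=\sum_{\omega\in J}N_\omega$ and $k=\lceil2\nu n\rceil$. We retain only the good samples for which
$$1\le K\le k,\qquad r_n(\tau-\beta_n)\mathbf 1\{N_n=0\}\le\epsilon u/8.$$
By Chebyshev's and Markov's inequalities, the retained samples have probability $1-O(1/n)$.

**Encoding the sample.** Fix a constant $\delta\in(0,1/2)$ with $3\delta\Delta\nu\le\epsilon/8$. Let $L=k!$, and let $B=2^\ell$ be the least power of two with $B\ge L/\delta$. Put $m=\ell n=O(n^2\log n)$. For a retained sample, the numbers $D_\omega=LN_\omega/K$, $\omega\in J$, are integers that sum to $L$. Thus
$$\xi=\sum_{\omega\in J}D_\omega B^\omega$$
is an integer in $[0,2^m]$. For $\omega\in J$, we have $\sum_{j\le\omega}D_jB^j\le LB^\omega\le B^{\omega+1}/2$, so this partial sum equals $\operatorname{dist}(\xi,B^{\omega+1}\mathbb Z)$. Consequently,
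$$\operatorname{dist}(\xi,B^{\omega+1}\mathbb Z)\ \begin{cases}\ge B^\omega&N_\omega>0,\\ \le\delta B^\omega&N_\omega=0.\end{cases}\tag{21}$$

**Reading the digits.** Let $T_i(t)=\min\{t,2^{i+1}-t\}$. For $x_1\in[0,2^m]$, define
$$Q(x_1)=\{(y_0,\dots,y_m):\ y_m=x_1,\ 0\le y_i\le T_i(y_{i+1})\text{ for }i<m\},\qquad A(y)=2^my_m-\sum_{i<m}2^iy_i.$$
The point $y^\circ$ with $y_i^\circ=\operatorname{dist}(x_1,2^{i+1}\mathbb Z)$ belongs to $Q(x_1)$ and satisfies $y_i^\circ=T_i(y^\circ_{i+1})$. Let $P$ be the piecewise linear interpolant of $t^2$ at the integers. We claim that
$$A(y^\circ)=P(x_1),\qquad A(y)-P(x_1)\ge\max_i|y_i-y_i^\circ|\quad\text{for }y\in Q(x_1).\tag{22}$$

To see this, let $P_i(t)=2^it-P(t)$ on $[0,2^i]$, so that $P_0=0$. The function $P_{i+1}$ is symmetric about $2^i$. On $[0,2^i]$ it equals $2^it+P_i(t)$ and has slope at least one. Hence
$$P_{i+1}(y_{i+1})\ge2^iy_i+P_i(y_i)+\big(T_i(y_{i+1})-y_i\big),$$
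with equality at $y^\circ$. Summing over $i$ gives $A(y)-P(x_1)\ge\sum_{i<m}(T_i(y_{i+1})-y_i)$, again with equality at $y^\circ$. Each $T_i$ is 1-Lipschitz, so this sum bounds every $|y_i-y_i^\circ|$. This proves (22).

**The program.** Let $X=[0,2^m]\times[0,4^m]$. For $\omega\in\{1,n\}$, set $f_\omega=g_\omega=\beta_\omega$. For $\omega\in J$, let $i(\omega)=\ell(\omega+1)-1$ and set
$$g_\omega(x)=\beta_\omega+\zeta(x_2-2LB^\omega x_1),$$
$$f_\omega(x)=g_\omega(x)+\Delta\min_{y\in Q(x_1)}\Big\{(1-\delta)\big[1-y_{i(\omega)}/B^\omega\big]^++[A(y)-x_2]^+\Big\}.$$
Each $f_\omega$ is the value of a linear program with $O(m)$ variables and constraints. After copying $x$ into second-stage variables, $x$ appears only on the right-hand side. Choose $\zeta\in(0,\Delta)$ so small that $|g-\beta|\le\min\{\delta\Delta,\epsilon u/8\}$ on $X$.

Fix a retained sample, and let $v=(\xi,\xi^2)$. The first term in the braces is 1-Lipschitz in $y_{i(\omega)}$, so (22) shows that $y^\circ$ attains the minimum at $x=v$. By (21), $f_\omega(v)=g_\omega(v)$ for observed $\omega$, and
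$$\tau-3\delta\Delta\le f_\omega(v)\le\tau\qquad\text{for unobserved }\omega\in J.$$
Property 3 gives $R_q(f(v))=R_q(g(v))$.

Let $p$ be a worst-case distribution for $g(v)$. Write $p_J=\sum_{\omega\in J}p_\omega$ and $\xi_p=\sum_{\omega\in J}p_\omega LB^\omega/p_J$. By Property 2, $p(q)$ is a positive multiple of $(N_\omega)$ on $J$, so $\xi_{p(q)}=\xi$. After decreasing $\zeta$, we therefore have $p_J>0$ and $|\xi_p-\xi|<1/2$ for every retained sample. By (22),
$$R_q(f(x))\ge p\cdot f(x)\ge p\cdot\beta+p_J\Big\{\zeta(x_2-2\xi_px_1)+\Delta[P(x_1)-x_2]^+\Big\}.$$
Since $0<\zeta<\Delta$, the right side is minimized over $x_2$ only at $P(x_1)$. The function $P(x_1)-2\xi_px_1$ is minimized only at $x_1=\xi$. At $v$, the right side equals $p\cdot g(v)=R_q(f(v))$. Hence $v$ is the unique optimal solution.

Finally, $z(q)\le R_q(\beta)+\epsilon u/8$. Since $\sum_{\omega\in J}r_\omega\le\nu u$,
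$$r\cdot f(v)\ge r\cdot\beta^q-3\delta\Delta\nu u-\epsilon u/8\ge r\cdot\beta^q-\epsilon u/4.$$
By (5), $r\cdot f(v)-z(q)\ge\epsilon u/8>0$. □

## References

Agrawal, R. 2022. Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science* **59** 341–357.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26** 193–205.

Blum, A., A. Kalai. 1999. Universal portfolios with and without transaction costs. *Machine Learning* **35** 193–205.

Burla, T., R. Livni. 2026. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Carmon, D., R. Livni, A. Yehudayoff. 2024. The sample complexity of ERMs in stochastic convex optimization. *Proceedings of AISTATS*.

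Duchi, J. C., P. W. Glynn, H. Namkoong. 2021. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* **46** 946–969.

Duchi, J. C., H. Namkoong. 2019. Variance-based regularization with convex objectives. *Journal of Machine Learning Research* **20**(68) 1–55.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *Advances in Neural Information Processing Systems* **29**.

Gupta, V. 2019. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science* **65** 4242–4260.

Koehler, K. J., K. Larntz. 1980. An empirical investigation of goodness-of-fit statistics for sparse multinomials. *Journal of the American Statistical Association* **75** 336–344.

Lam, H. 2019. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research* **67** 1090–1105.

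Lam, H., E. Zhou. 2017. The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Operations Research Letters* **45** 301–307.

Li, Y. 2026. Sample average approximation for distributionally robust optimization with ϕ-divergences. arXiv:2604.10855.

Love, D. K., G. Bayraksan. 2016. Phi-divergence constrained ambiguous stochastic programs for data-driven optimization. Technical report, The Ohio State University.

Mardia, J., J. Jiao, E. Tánczos, R. D. Nowak, T. Weissman. 2020. Concentration inequalities for the empirical distribution of discrete distributions: Beyond the method of types. *Information and Inference* **9** 813–850.

McAllester, D., L. Ortiz. 2003. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research* **4** 895–911.

Shalev-Shwartz, S., O. Shamir, N. Srebro, K. Sridharan. 2009. Stochastic convex optimization. *Proceedings of COLT*.

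Van Parys, B. P. G., P. Mohajerin Esfahani, D. Kuhn. 2021. From data to decisions: Distributionally robust optimization is optimal. *Management Science* **67** 3387–3402.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* **94** 103–114.
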